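\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{conditionM}{Condition M}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ps}{\mathrm{P}_{*}}
\newcommand{\N}{\mathrm{N}_k}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{An elementary proof of the validity of Bayesian nonparametric tests for multivariate locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhattacharya and Ghosal test a multivariate location by checking whether it lies in a credible ellipsoid for the spatial median. Their main theorem states that the level of this test tends to its nominal value. We prove the theorem under its original assumptions, using only calculus, the law of large numbers, the central limit theorem and Chernoff's bound. One identity for the Euclidean norm replaces both the Bernstein--von Mises theorem and the bootstrap moment theorem used before. This gives a short proof whenever the posterior moments have the limits that the earlier argument requires. For extremely heavy tails these limits can fail, and we supply a further argument showing that the level is still correct. The two-sample test and the local power are also treated.
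\end{abstract}

\begin{keyword}
Bayesian bootstrap \sep credible region \sep spatial median \sep heavy tails.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{S1}
Tests based on the spatial median are a robust alternative to Hotelling's $T^2$-test, since they require neither normality nor moments. Let $Y_1,\dots,Y_n$ be independent and identically distributed (i.i.d.) with law $P$ on $\mathbb{R}^k$, $k\ge2$. Writing $|\cdot|$ for the Euclidean norm, the spatial median is
$$
\theta(P)=\argmin_{\theta\in\mathbb{R}^k}\int(|y-\theta|-|y|)\,\mathrm{d}P(y),
$$
and the problem is to test
$$
H_0:\theta(P)=\theta_0\quad\text{against}\quad H_1:\theta(P)\ne\theta_0.
$$
\citet{BG20} draw $\theta(P)$ from the Bayesian bootstrap of \citet{Rubin}, form an ellipsoid from the mean and covariance of the draws, and scale it to have posterior probability $1-\alpha$. They reject $H_0$ when the ellipsoid misses $\theta_0$. Their main result, Theorem 1 of that paper, is that the type I error tends to $\alpha$ when $P$ has a locally bounded density and a unique spatial median.

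In this paper, we give an elementary and self-contained proof of this result. Let $u(y)=y/|y|$ be the spatial sign and let $Q(y)=I_k-u(y)u(y)^T$. By Pythagoras' theorem, the remainder $R(y,t)=|y-t|-|y|+u(y)^Tt\ge0$ satisfies
\begin{equation}\label{identity}
R(y,t)\,\bigl\{|y-t|+|y|-u(y)^Tt\bigr\}=t^TQ(y)t .
\end{equation}
For general $t$, this bounds a posterior draw by a weighted average of signs. For small $t$, it linearizes the draw. Together, these two facts give posterior normality and convergence of the posterior moments.

The moments converge if the number of draws is subexponential in $n$, or if $P$ satisfies a tail condition weaker than a finite logarithmic moment. For the exact posterior, this tail condition is also necessary. Hence the short proof covers every $P$ for which the moment lemma of \citet{BG20} is true. That lemma is false for the remaining $P$, so their proof has a gap there. We close it with a second, longer argument, which shows that the shape of the ellipsoid is asymptotically independent of the estimation error.

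Section \ref{S2} reviews earlier arguments. Section \ref{S3} states the results on the level, and Section \ref{S4} those on the power. Section \ref{S5} gives a heavy-tailed example. The proofs are in Section \ref{S6}, and Section \ref{S7} concludes.

\section{Overview of existing proofs}\label{S2}
The only earlier proof that we know is that of \citet{BG20}. It rests on two general results. The first is the Bernstein--von Mises theorem of \citet{BG22}, obtained by verifying the empirical process conditions of \citet{WZ}. The second is the moment theorem of \citet{Cheng}, which builds on \citet{Kato} and uses $L_p$ maximal and multiplier inequalities. Its hypotheses are checked through bracketing entropy. We use neither result.

Convexity is a well-known shortcut to limit laws of minimizers \citep{Haberman,Niemiro,HP}. \citet{MNO} apply it to the spatial median, and \citet{BC} to weighted bootstraps. The local expansion below belongs to this tradition, but a limit law alone does not control the moments that define the ellipsoid. Our global bound is a quadratic growth inequality of the kind proved by \citet{MS}. We treat observations and weights together as i.i.d.\ pairs, as in \citet{JYW}, and pass to conditional limits by the two-copies device of \citet{Hoeffding}; see also \citet{BK}.

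For the univariate median and Efron's bootstrap, \citet{GPSB} showed that the bootstrap variance can be inconsistent without a tail condition; see also \citet{Babu}. Weighing an exponentially small probability against the largest observation is their idea. \citet{HL} show that inference based on bootstrap standard errors can be conservative. The test studied here differs in that its cut-off is a posterior quantile. \citet{Schotz} gives posterior moment bounds for power Fr\'echet means of order greater than one, which excludes the median.

For heavy tails, we use the standard breakdown bound for the spatial median \citep{LR}. We also exploit the fact that the Hessian of the criterion has at most one weak direction, which is central in \citet{Cohen}. We have not found Lemmas \ref{L3} and \ref{L4} in the literature.

\section{Bayesian Non-parametric Tests}\label{S3}
\subsection{One-sample Problem}
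Let $w=(w_1,\dots,w_n)$ have i.i.d.\ $\mathrm{Exp}(1)$ entries, independent of the data. A Bayesian bootstrap draw of the spatial median is
$$
\theta_w=\argmin_\theta\sum_{i=1}^n w_i|Y_i-\theta| .
$$
Let $\Ps$ be the empirical distribution of $B$ independent copies of $w$, with expectation $\E_*$. We allow $B=\infty$, in which case $\Ps$ is the law of $w$. The test has the following steps.
\begin{itemize}
\item Compute $\bar\theta=\E_*\theta_w$ and $S=\E_*(\theta_w-\bar\theta)(\theta_w-\bar\theta)^T$.
\item Find the $(1-\alpha)$-quantile $r_{1-\alpha}$ of $(\theta_w-\bar\theta)^TS^{-1}(\theta_w-\bar\theta)$ under $\Ps$.
\item Reject $H_0$ if $\theta_0\notin C=\{\theta:(\theta-\bar\theta)^TS^{-1}(\theta-\bar\theta)\le r_{1-\alpha}\}$.
\end{itemize}
The matrix $S$ will be shown to be invertible with probability tending to one. The assumptions are those of \citet{BG20}.

\begin{assumption}
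$P$ has a locally bounded Lebesgue density.
\end{assumption}
\begin{assumption}
$P$ has exactly one spatial median.
\end{assumption}

Throughout, $0<\alpha<1$, and $B=B_n\in\{1,2,\dots,\infty\}$ tends to infinity at an arbitrary rate. The choice $B\equiv\infty$ gives the original formulation, in which Monte Carlo error is ignored. The symbols $\Pr$, $\E$, $o_p$ and $O_p$ refer to the data and the weights jointly, and $\rightsquigarrow$ denotes weak convergence.

\begin{theorem}\label{T1}
If $P$ satisfies Assumptions 1--2 and $\theta(P)=\theta_0$, then $\Pr(\theta_0\in C)\to1-\alpha$ as $n\to\infty$.
\end{theorem}

To state the lemmas, for which we keep these hypotheses, define
$$
U=\E\,u(Y-\theta_0)u(Y-\theta_0)^T,\qquad V=\E\frac{Q(Y-\theta_0)}{|Y-\theta_0|},\qquad \Sigma=V^{-1}UV^{-1}.
$$
Assumption 1 and $k\ge2$ imply that $\E|Y-\theta_0|^{-1}<\infty$ and that $U$ and $V$ are positive definite. The restriction $k\ge2$ is implicit in \citet{BG20}, who invert $V$, since $V=0$ when $k=1$. Put
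\begin{gather*}
Z_n=\frac{V^{-1}}{\sqrt n}\sum_{i=1}^nu(Y_i-\theta_0),\qquad
T_n=\frac{V^{-1}}{\sqrt n}\sum_{i=1}^n(w_i-1)u(Y_i-\theta_0),\\
X=\sqrt n(\theta_w-\theta_0)-Z_n,\qquad m=\E_*X,\qquad q(x)=(x-m)^T(nS)^{-1}(x-m).
\end{gather*}
Then $r_{1-\alpha}$ is the $(1-\alpha)$-quantile of $q(X)$ under $\Ps$, and
\begin{equation}\label{accept}
\theta_0\in C\quad\Longleftrightarrow\quad q(-Z_n)\le r_{1-\alpha}.
\end{equation}

\begin{lemma}\label{L1}
There are a constant $c>0$ and events $G=G_n$, determined by the data and $w$, such that $\Pr(G^c)=O(e^{-cn})$ and $\E\bigl[|X-T_n|^2\one_G\bigr]\to0$.
\end{lemma}

The following condition governs the posterior moments. It is not assumed in Theorem \ref{T1}.

\begin{conditionM}
Either {\upshape(a)} $\log B_n=o(n)$, or {\upshape(b)} $nP(|Y|>e^n)\to0$.
\end{conditionM}
For example, (b) holds whenever $\E\log(1+|Y|)<\infty$.

\begin{lemma}\label{L2}
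{\upshape(i)} The law of $X$ under $\Ps$ converges weakly to $\N(0,\Sigma)$, in probability.

{\upshape(ii)} Under Condition M, $m\to0$ and $nS\to\Sigma$ in probability. If $B\equiv\infty$, these limits hold only if {\upshape(b)} does.
\end{lemma}

These two lemmas prove Theorem \ref{T1} under Condition M. The next two are needed only when it fails.

\begin{lemma}\label{L3}
Fix non-collinear points $y_2,\dots,y_n$ and positive weights $w_2,\dots,w_n$ with sum $W$. For $s>0$, let $\theta(y,s)$ minimize $s|y-\theta|+\sum_{j\ge2}w_j|y_j-\theta|$. Then, for all $y,y'\in\mathbb{R}^k$,
$$
\int_0^\infty|\theta(y,s)-\theta(y',s)|\,e^{-s}\,\mathrm{d}s\le(1+4nW)\,|y-y'| .
$$
\end{lemma}

\begin{lemma}\label{L4}
There are positive random multiples $p_n$ of the polynomial $q-q(0)$ such that every subsequence has a further subsequence along which $(p_n,Z_n)\rightsquigarrow(p,Z)$. Here $Z\sim\N(0,\Sigma)$, and $p$ is a non-constant random polynomial independent of $Z$. Polynomials are identified with their coefficients.
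\end{lemma}

\subsection{Two Sample Problem}
Take independent samples of sizes $n_1,n_2$ from $P^{(1)},P^{(2)}$, with $n=n_1+n_2\to\infty$ and $n_1/n\to\lambda\in(0,1)$. Each draw uses independent weights for the two samples, and a superscript $(j)$ marks quantities computed from sample $j$. The ellipsoid $C$ now has center $\bar\theta^{(1)}-\bar\theta^{(2)}$ and matrix $S^{(1)}+S^{(2)}$. Its cut-off is the $(1-\alpha)$-quantile of the corresponding quadratic form over the draws $\theta_w^{(1)}-\theta_w^{(2)}$. Equality of the medians is rejected if $0\notin C$.

\begin{theorem}\label{T2}
If $P^{(1)}$ and $P^{(2)}$ satisfy Assumptions 1--2 and have the same spatial median $\theta_0$, then $\Pr(0\in C)\to1-\alpha$.
\end{theorem}

\section{Asymptotic Power Under Contiguous Alternatives}\label{S4}
Let $\{P_\theta\}$ be differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and $P_{\theta_0}=P$. We use the following standard facts \citep[Theorem 7.2 and Examples 6.5 and 6.7]{vdV}. The laws $P^n_{\theta_0+h/\sqrt n}$ are contiguous to $P^n$. Under them, $n^{-1/2}\sum_i\psi(Y_i)\rightsquigarrow\N(\E[\psi\dot\ell^T]h,\E\psi\psi^T)$ for every bounded $\mathbb{R}^k$-valued $\psi$ with $\E\psi=0$, the expectations being under $P$.

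Put $\delta(h)=V^{-1}\E[u(Y-\theta_0)\dot\ell(Y)^T]h$, and let $\chi^2_{k;\alpha}$ be the $(1-\alpha)$-quantile of $\chi^2_k$. Let $\pi(t)$ be the probability that a chi-square variable with $k$ degrees of freedom and non-centrality $t$ exceeds $\chi^2_{k;\alpha}$.

\begin{theorem}\label{T3}
Let $P$ satisfy the hypotheses of Theorem \ref{T1} and Condition M. Under $P_{\theta_0+h/\sqrt n}$, the power of the one-sample test tends to $\pi(\delta(h)^T\Sigma^{-1}\delta(h))$.
\end{theorem}

\begin{theorem}\label{T4}
Let both samples satisfy the hypotheses of Theorem \ref{T3}. Under $P^{(j)}_{\theta_0+h_j/\sqrt{n_j}}$, $j=1,2$, the power of the two-sample test tends to $\pi(\delta_\lambda^T\Sigma_\lambda^{-1}\delta_\lambda)$, where
$$
\delta_\lambda=\frac{\delta^{(1)}(h_1)}{\sqrt\lambda}-\frac{\delta^{(2)}(h_2)}{\sqrt{1-\lambda}},\qquad
\Sigma_\lambda=\frac{\Sigma^{(1)}}{\lambda}+\frac{\Sigma^{(2)}}{1-\lambda}.
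$$
\end{theorem}

These are corrected forms of Theorems 3 and 4 of \citet{BG20}. The statements there display the acceptance probability, and the two-sample statement has a plus sign in $\delta_\lambda$ and omits the denominators in $\Sigma_\lambda$. They also omit Condition M, which the next section shows cannot be dropped.

\section{A Heavy-tailed Example}\label{S5}
Let $B\equiv\infty$, and let $P$ have density proportional to
$$
(e+|y|^2)^{-k/2}\{\log(e+|y|^2)\}^{-3/2}.
$$
Assumptions 1--2 hold with $\theta_0=0$, and $\Sigma$ is a multiple of $I_k$. Let $L_1>L_2$ be the two largest values of $|Y_i|$. Since $P(\log|Y|>t)$ is asymptotic to a multiple of $t^{-1/2}$, the pair $n^{-2}(\log L_1,\log L_2)$ converges weakly to a pair of distinct positive variables. Hence $L_1>e^nL_2>e^n$ with probability tending to one.

Each observation has posterior mass at least $2^{1-n}$, by (F2) below. So the posterior variance in the direction of the largest observation is at least $4^{1-n}(L_1-L_2)^2$. By (F1), it is at most $L_2^2$ in orthogonal directions. Thus the norm and the condition number of $S$ both tend to infinity in probability, contrary to Lemma 1 of \citet{BG20}.

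The location family of $P$ is differentiable in quadratic mean, because the log-density is smooth with bounded gradient. Shifting the data by $h/\sqrt n$ amounts to replacing $-Z_n$ by $-Z_n-h$ in \eqref{accept}. The proof of Theorem \ref{T1} in Section \ref{S62} then shows that, along a subsequence, the acceptance probability tends to $\Pr(-Z-h\in K_p)$ for every $h$. Here $K_p$ is the sublevel set of $p$ with $\N(0,\Sigma)$-measure $1-\alpha$.

For $B=n$, where Theorem \ref{T3} applies, $K_p$ is a centered ball. For $B\equiv\infty$, the quadratic part of $p$ is singular, so $K_p$ has infinite volume. By the Neyman--Pearson lemma, the ball is the essentially unique set of measure $1-\alpha$ that minimizes the acceptance probability averaged over $|h|=1$. The power formula therefore fails for $B\equiv\infty$, although the level is correct.

\section{Proofs}\label{S6}
By translation, take $\theta_0=0$; this does not affect Condition M. Differentiating the population criterion at its minimum gives $\E u(Y)=0$. Almost surely no three observations are collinear, so for $n\ge3$ the weighted criterion is strictly convex and $\theta_w$ is unique. We use three simple facts.
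\begin{itemize}
\item[(F1)] $\theta_w$ lies in the convex hull of the data, since projecting onto the hull reduces every distance.
\item[(F2)] If $w_i>\sum_{j\ne i}w_j$, then $\theta_w=Y_i$ by the triangle inequality. This event has probability $\E\exp(-\sum_{j\ne i}w_j)=2^{1-n}$.
\item[(F3)] If $f\ge0$ is a function of the data and $w$, then $f$ and $\E_*f$ have the same conditional mean given the data. By Markov's inequality, a bound on this mean, or on $\E f$, gives an $O_p$ bound on $\E_*f$.
\end{itemize}
We write $\|\cdot\|$ for the operator norm.

\subsection{The short proof}\label{S61}
\begin{proof}[Proof of Lemma \ref{L1}]
Put $g=n^{-1}\sum_iw_iu(Y_i)$. Every moment of $\sqrt n\,g$ is bounded in $n$, and $\theta_w$ minimizes
$$
M(t)=\frac1n\sum_iw_i(|Y_i-t|-|Y_i|)=-g^Tt+\frac1n\sum_iw_iR(Y_i,t).
$$
The factor in braces in \eqref{identity} is at most $2(1+|y|)(1+|t|)$. Hence
$$
M(t)\ge-|g||t|+\frac{t^T\Gamma t}{1+|t|},\qquad\text{where }\ \Gamma=\frac1n\sum_i\frac{w_iQ(Y_i)}{2(1+|Y_i|)}.
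$$
Let $2\gamma>0$ be the least eigenvalue of $\E\Gamma$, and put $G=\{\|\Gamma-\E\Gamma\|\le\gamma,\ |g|\le\gamma/2\}$. The summands of $\Gamma$ and $g$ are i.i.d.\ and bounded in norm by $w_i$. Chernoff's bound, applied entrywise, gives $\Pr(G^c)=O(e^{-cn})$. On $G$, the inequality $M(\theta_w)\le M(0)=0$ gives $\gamma|\theta_w|\le|g|(1+|\theta_w|)$, so
\begin{equation}\label{global}
|\theta_w|\le2|g|/\gamma\qquad\text{on }G.
\end{equation}

Next, $R(y,t)\le4|t|^2/|y|$. This follows from \eqref{identity} if $|t|\le|y|/2$, and from $R\le2|t|$ otherwise. Therefore
$$
\omega_n(y)=\sup_{0<|t|\le n^{-1/4}}\frac1{|t|^2}\Bigl|R(y,t)-\frac{t^TQ(y)t}{2|y|}\Bigr|\le\frac4{|y|}.
$$
By \eqref{identity}, $\omega_n(y)\to0$ for $y\neq0$, so $\E\omega_n(Y)\to0$ by dominated convergence. Thus $n^{-1}\sum_iw_i\omega_n(Y_i)=o_p(1)$, while $n^{-1}\sum_iw_iQ(Y_i)/|Y_i|\to V$ by the law of large numbers. It follows that
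$$
M(t)=-g^Tt+\tfrac12t^TVt+o_p(1)|t|^2,\qquad\text{uniformly in }|t|\le n^{-1/4}.
$$
Both $\theta_w$ and $\tau=V^{-1}g$ are $O_p(n^{-1/2})$, so
$$
0\ge M(\theta_w)-M(\tau)=\tfrac12(\theta_w-\tau)^TV(\theta_w-\tau)+o_p(1/n).
$$
Hence $X-T_n=\sqrt n(\theta_w-\tau)\to0$ in probability. By \eqref{global}, $(X-T_n)\one_G$ has bounded fourth moments, so it tends to zero in mean square.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Let $\tilde T_n$ be $T_n$ computed from the same data and an independent copy of $w$. The pair $(T_n,\tilde T_n)$ has bounded moments of every order. By the central limit theorem, it converges weakly to two independent $\N(0,\Sigma)$ vectors. So, for continuous $f$ of polynomial growth with mean zero under $\N(0,\Sigma)$,
\begin{equation}\label{copies}
\E\{\E_*f(T_n)\}^2=B^{-1}\E f(T_n)^2+(1-B^{-1})\,\E f(T_n)f(\tilde T_n)\to0 .
\end{equation}
Thus the law and the moments of $T_n$ under $\Ps$ converge in probability to those of $\N(0,\Sigma)$. Lemma \ref{L1}, the Cauchy--Schwarz inequality and (F3) give
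\begin{equation}\label{split}
\E_*\bigl[|X-T_n|^2\one_G\bigr]+\E_*\bigl[(e^{cn/2}+|T_n|^2)\one_{G^c}\bigr]=o_p(1).
\end{equation}
This proves (i).

For (ii), it suffices to show that $\E_*|X-T_n|^2=o_p(1)$. Under (a), the probability that any draw falls in $G^c$ is $O(Be^{-cn})\to0$. Under (b), applied at $\lfloor cn/5\rfloor$, we have $\Pr(\max_i|Y_i|>e^{cn/5})\to0$. By (F1), with probability tending to one, $|X|^2\le e^{cn/2}$ for all $w$. In either case \eqref{split} gives the claim.

Finally, let $B\equiv\infty$ and let (b) fail. Along a subsequence, $\max_i|Y_i|>e^n$ with probability bounded away from zero. On that event, (F2) gives $|\bar\theta|^2+\operatorname{tr}S\ge2^{1-n}e^{2n}\to\infty$, which rules out the limits in (ii).
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1}--\ref{T4} under Condition M]
By Lemma \ref{L2}, the law of $q(X)$ under $\Ps$ tends to $\chi^2_k$ in probability, and
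\begin{equation}\label{wald}
r_{1-\alpha}=\chi^2_{k;\alpha}+o_p(1),\qquad q(-Z_n)=Z_n^T\Sigma^{-1}Z_n+o_p(1).
\end{equation}
Since $Z_n\rightsquigarrow\N(0,\Sigma)$, \eqref{accept} gives Theorem \ref{T1}. By contiguity, \eqref{wald} persists under the alternatives, where $Z_n\rightsquigarrow\N(\delta(h),\Sigma)$. This gives Theorem \ref{T3}.

For two samples, put $S=S^{(1)}+S^{(2)}$ and
\begin{equation}\label{combine}
X=\sqrt{n/n_1}\,X^{(1)}-\sqrt{n/n_2}\,X^{(2)},
\end{equation}
and form $Z_n$ and $T_n$ in the same way. The test again accepts exactly when $q(-Z_n)\le r_{1-\alpha}$. Lemma \ref{L2}(i) holds with $\Sigma_\lambda$, by \eqref{copies} for the new $T_n$ and \eqref{split} for each sample. Lemma \ref{L2}(ii), applied to each sample, gives $m\to0$ and $nS\to\Sigma_\lambda$. So \eqref{wald} holds with $\Sigma_\lambda$. The limit of $Z_n$ is $\N(0,\Sigma_\lambda)$ under the null and $\N(\delta_\lambda,\Sigma_\lambda)$ under the alternatives. Theorems \ref{T2} and \ref{T4} follow.
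\end{proof}

\begin{remark}
The short proof also covers draws from the posterior of a proper Dirichlet process prior $\mathrm{DP}(\nu)$. Such a draw is proportional to $\sum_iw_i\delta_{Y_i}+w_0P_0$, with independent $w_0\sim\mathrm{Ga}(|\nu|,1)$ and $P_0\sim\mathrm{DP}(\nu)$. This changes $M(t)$ by at most $w_0|t|/n$, so Lemma \ref{L1} holds with $|g|+w_0/n$ in place of $|g|$. Case (a) is unchanged. In case (b), assume $\int|y|^2\mathrm{d}\nu<\infty$, replace (F1) by $|\theta_w|\le2\max_i|Y_i|+2\int|y|\,\mathrm{d}P_0$, and use the independence of $P_0$ and $G$.
\end{remark}

\subsection{Removing Condition M}\label{S62}
\begin{proof}[Proof of Lemma \ref{L3}]
The minimizer $\theta=\theta(y,s)$ is unique and lies in the convex hull, so it is continuous in $(y,s)$. Let $\mathcal{O}$ be the open set on which $\theta\notin\{y,y_2,\dots,y_n\}$. By (F2), $s\le W$ on $\mathcal{O}$. On this set put
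$$
\rho=|\theta-y|,\qquad v=u(\theta-y),\qquad K=\frac s\rho Q(v),\qquad H=K+\sum_{j\ge2}w_j\frac{Q(\theta-y_j)}{|\theta-y_j|}.
$$
The Hessian $H$ is positive definite by non-collinearity. The implicit function theorem gives
$$
D:=\frac{\partial\theta}{\partial y}=H^{-1}K,\qquad \beta:=-\frac{\partial\rho}{\partial s}=v^TH^{-1}v .
$$

We first bound $D$ in terms of $\beta$. Let $z$ be a unit vector and $x=Dz$. Then
$$
x^TKx\le x^THx=x^TKz\le(x^TKx)^{1/2}(s/\rho)^{1/2}.
$$
Hence $|Q(v)x|\le1$ and $x^THx\le s/\rho$. The remaining component $\xi=v^Tx$ has two bounds. First, $\xi^2\le\beta\,x^THx\le\beta W/\rho$, so $|\xi|\le1+\beta W/\rho$. Second, $v^THx=v^TKz=0$ gives $|\xi|\,v^THv=|v^THQ(v)x|\le|Hv|$. Since $\beta\,v^THv\ge1$, we get $|\xi|\le\beta|Hv|$. Therefore
$$
\|D\|\le2+(\beta/\rho)\min\{W,\rho|Hv|\}.
$$

Put $a_j=|y_j-y|$ and $t_j=\min(\rho,a_j)/\max(\rho,a_j)$. The vector $Q(\theta-y_j)(\theta-y)$ equals $Q(\theta-y_j)(y_j-y)$, so its norm is at most $\min(\rho,a_j)$. Also $|\theta-y_j|\ge|\rho-a_j|$. If every $t_j\le1/2$, it follows that $\rho|Hv|\le2\sum_jw_jt_j$. Otherwise $W\le2W\sum_jt_j$. In both cases,
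$$
\|D\|\le2+2W\sum_{j\ge2}t_j\,\beta/\rho .
$$
Adding the optimality inequalities at two values of $s$ shows that $|\theta(y,s)-y|$ is non-increasing on all of $(0,\infty)$. We may thus change variables from $s$ to $\rho$. As $\int_0^\infty t_j\,\mathrm{d}\rho/\rho\le2$, for every $y$ we obtain
\begin{equation}\label{jac}
\int_0^\infty\|D\|\one_{\mathcal{O}}\,\mathrm{d}s\le2W+4(n-1)W\le4nW .
\end{equation}

Now fix $s$ and let $y(t)=y+t(y'-y)$, $0\le t\le1$. Project the continuous path $\theta(y(t),s)$ onto a line through its endpoints. The image covers the segment between them. Times with $(y(t),s)\notin\mathcal{O}$ contribute measure at most $|y-y'|$, because the path then lies in $[y,y']\cup\{y_2,\dots,y_n\}$. Hence
$$
|\theta(y,s)-\theta(y',s)|\le|y-y'|\Bigl(1+\int_0^1(\|D\|\one_{\mathcal{O}})(y(t),s)\,\mathrm{d}t\Bigr).
$$
Integrate against $e^{-s}\,\mathrm{d}s$ and apply \eqref{jac}.
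\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
We compare $X$ with a variable $X'$ whose first two moments depend on the data only through the outliers. Events of vanishing probability are ignored. Put
$$
J=\{i:|Y_i|>n\},\qquad I=J^c,\qquad F=\{w_I<2w_J\},
$$
where a set as a subscript denotes the sum of its weights. Note that $|J|=o_p(n)$.

\emph{Step 1: moving the inliers.} Fix distinct points $z_1,\dots,z_n$ on a unit circle about the origin. Let $\theta'_w$ be the weighted median after each $Y_i$, $i\in I$, is replaced by $z_i$. Make these replacements one at a time. For $n\ge6$, the other $n-1$ points include three observations or three points of the circle, so they are not collinear.

The event $F_i=\{w_{I\setminus\{i\}}<2w_J\}$ contains $F$ and does not involve $w_i$. On it, the weights other than $w_i$ sum to at most $3w_J$. Integrating first over $w_i$ by Lemma \ref{L3}, we get
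$$
\E\bigl[|\theta_w-\theta'_w|\one_F\mid\text{data}\bigr]\le(n+1)\sum_{i\in I}\E\bigl[(1+12nw_J)\one_{F_i}\mid\text{data}\bigr].
$$
Now $\one_{F_i}\le\exp(0.9w_J-0.45w_{I\setminus\{i\}})$ and $1+12nw_J\le240n\exp(0.05w_J)$. So each summand is at most $240n\,20^{|J|}1.45^{1-|I|}$, and so is $\Pr(F\mid\text{data})$. By (F3),
\begin{equation}\label{tail}
\E_*\bigl[(1+|\theta_w-\theta'_w|)\one_F\bigr]=O_p(1.44^{-n}).
\end{equation}

\emph{Step 2: the comparison variable.} On $F^c$ we have $0\ge nM(\theta_w)\ge w_I(|\theta_w|-2n)-w_J|\theta_w|$, so $|\theta_w|\le4n$. By \eqref{split} and \eqref{tail}, $\E_*|X\one_{F^c}-T_n|^2=o_p(1)$. Hence the mean $m_0$ and covariance $S_0$ of $X$ under $\Ps(\cdot\mid F^c)$ tend in probability to $0$ and $\Sigma$. Define
$$
X'=\Sigma^{1/2}S_0^{-1/2}(X-m_0)\one_{F^c}+\sqrt n\,\theta'_w\one_F,\qquad\Delta=X-X'.
$$
Then $\E_*[|\Delta|^2\one_{F^c}]=o_p(1)$ and $\E_*[|\Delta|\one_F]=O_p(\sqrt n\,1.44^{-n})$. Given $F^c$, the variable $X'$ has mean exactly $0$ and covariance exactly $\Sigma$. So its mean $m'$ and its covariance under $\Ps$ are functions of
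$$
\mathcal{D}_n=\bigl(J,\ (Y_j)_{j\in J},\ \Ps\bigr).
$$

Let $A=(nS)^{-1}$ and $A'$ be the inverse covariances of $X$ and $X'$. They exist because the covariances dominate $\Ps(F^c)S_0$ and $\Ps(F^c)\Sigma$. Put $\phi(x)=|A^{1/2}(x-m)|$ and $\phi'(x)=|A'^{1/2}(x-m')|$, so that $\E_*\phi(X)^2=\E_*\phi'(X')^2=k$. By Jensen's inequality, $\phi(m_0)^2$ and $\phi'(0)^2$ are at most $k/\Ps(F^c)$. Thus
\begin{equation}\label{tight}
\|A\|+\|A'\|+\phi(0)+\phi'(0)=O_p(1).
\end{equation}

We claim that $\phi(X)+\phi'(X')=O_p(n2^{n/2})$, uniformly over the draws in $F$. At an atom of mass $\eta$, each of $\phi,\phi'$ is at most $\sqrt{k/\eta}$. This settles the case $B\le n^22^n$. If $B>n^22^n$, Chebyshev's inequality shows that, with probability at least $1-2/n$, all $n$ events in (F2) have $\Ps$-probability at least $2^{-n}$. For $j\in J$, the $j$th event lies in $F$, and on it $\theta_w=\theta'_w=Y_j$. So the convex functions $y\mapsto\phi(\sqrt n\,y-Z_n)$ and $y\mapsto\phi'(\sqrt n\,y)$ are at most $\sqrt k\,2^{n/2}$ at each outlier. By \eqref{tight}, they are $O_p(n^{3/2})$ on $\{|y|\le n\}$. The claim follows from (F1).

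Use this claim and $\sqrt2<1.44$ on $F$, and the Cauchy--Schwarz inequality on $F^c$. The result is
\begin{equation}\label{eps}
\varepsilon:=\E_*\bigl[|\Delta|\{1+\phi(X)+\phi'(X')\}\bigr]=o_p(1).
\end{equation}

\emph{Step 3: comparing the polynomials.} The covariances of $X$ and $X'$ differ by $\E_*[(X-m)\Delta^T+\Delta(X'-m')^T]$. Therefore
\begin{equation}\label{resolvent}
A'-A=\E_*\bigl[A(X-m)\Delta^TA'+A\Delta(X'-m')^TA'\bigr].
\end{equation}
Write $a=\|A\|$, $a'=\|A'\|$, $b=Am$ and $b'=A'm'$. By \eqref{tight}--\eqref{resolvent},
$$
\|A'-A\|\le\varepsilon(\sqrt a\,a'+a\sqrt{a'})=o_p(a+a').
$$
Hence $a/a'\to1$ in probability and $\|A'-A\|=o_p(a')$. Next, $b'-b=(A'-A)m'-A\,\E_*\Delta$ and $|(X'-m')^TA'm'|\le\phi'(X')\phi'(0)$. So \eqref{resolvent} also gives
$$
|b'-b|\le\varepsilon\{\sqrt a\,|b'|+a\phi'(0)+a\}=o_p(a'+|b'|).
$$
Consequently the coefficients of
$$
p_n(x)=\frac{q(x)-q(0)}{a'+|b'|}=\frac{x^TAx-2b^Tx}{a'+|b'|}
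\qquad\text{and}\qquad
p'_n(x)=\frac{x^TA'x-2b'^Tx}{a'+|b'|}
$$
differ by $o_p(1)$. Set $p'_n(x)=|x|^2$ if $\Ps(F^c)=0$. Then $p'_n$ is a function of $\mathcal{D}_n$, and it lies in a fixed compact set of non-constant polynomials.

\emph{Step 4: independence.} Let $\tilde Y_i=Y_i$ for $i\in I$. For $i\in J$, let $\tilde Y_i$ be a fresh draw from $P$ conditioned on $\{|y|\le n\}$. The $\tilde Y_i$ are i.i.d.\ and independent of $\mathcal{D}_n$. Put $\tilde Z_n=n^{-1/2}V^{-1}\sum_i\{u(\tilde Y_i)-\E u(\tilde Y_i)\}$. The pairs $(Y_i,\tilde Y_i)$ are i.i.d., so
$$
\E|Z_n-\tilde Z_n|^2\le4\|V^{-1}\|^2P(|Y|>n)\to0 .
$$
Thus $(p_n,Z_n)=(p'_n,\tilde Z_n)+o_p(1)$, and the latter pair has independent components. Compactness and the central limit theorem finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $\zeta_n=\Ps\{q(X)<q(-Z_n)\}=\Ps\{p_n(X)<p_n(-Z_n)\}$. By \eqref{accept},
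$$
\{\zeta_n<1-\alpha\}\subset\{\theta_0\in C\}\subset\{\zeta_n\le1-\alpha\}.
$$
Pass to a subsequence as in Lemma \ref{L4}. The level sets of a non-constant polynomial $p$ are Lebesgue-null. Hence its distribution function $\Psi_p$ under $\N(0,\Sigma)$ is continuous, and the map $(\mu,p,z)\mapsto\mu\{x:p(x)<p(z)\}$ is continuous at $(\N(0,\Sigma),p,z)$. Lemma \ref{L2}(i) and the continuous mapping theorem give $\zeta_n\rightsquigarrow\Psi_p(p(-Z))$. Given $p$, the vector $-Z$ has law $\N(0,\Sigma)$, so this limit is uniform on $(0,1)$. The limit law is the same for all subsequences, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Apply Steps 1 and 2 above to each sample, and form $X$ and $X'$ as in \eqref{combine}. Then $m$ and $nS$ are the mean and covariance of $X$ under the product measure $\Ps^{(1)}\times\Ps^{(2)}$. Define $A',m',\phi'$ and $\varepsilon$ under this measure. A sum of covariances dominates each summand, so
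$$
\phi\bigl(\sqrt{n/n_1}\,x_1-\sqrt{n/n_2}\,x_2\bigr)\le\phi^{(1)}(x_1)+\phi^{(2)}(x_2),
$$
and likewise for $\phi'$. Hence \eqref{tight} holds, and $\varepsilon\le(1+2\sqrt k)\sum_j\sqrt{n/n_j}\,\varepsilon^{(j)}=o_p(1)$. Step 3 uses only these two facts, and Step 4 applies to each sample. So Lemma \ref{L4} holds with $\Sigma_\lambda$. Lemma \ref{L2}(i) was extended to two samples in Section \ref{S61} without using Condition M. The proof of Theorem \ref{T1} now applies unchanged.
\end{proof}

\section{Discussion}\label{S7}
The bound \eqref{global} is what makes empirical process theory unnecessary. Outside an exponentially unlikely event, it controls a posterior draw by an average of i.i.d.\ vectors, and so supplies consistency, the rate and uniform integrability at once.

A rare event can still dominate the posterior moments. This is why the parameter cannot be confined to a compact set when moments are computed, as is done in the earlier proof. The level is unaffected, because the ellipsoid is calibrated by a posterior quantile and its shape is asymptotically determined by the outliers alone. The power can be affected, as Section \ref{S5} shows. With a subexponential number of draws, both the level and the power have their usual limits under Assumptions 1--2.

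\end{document}
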